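\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{[\![#1]\!]}

\title{A Short Convergence Proof for Zeroth-Order Descent\\ in Lazily Updated Random Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods fine-tune large language models from loss values alone. The SubZero method of Yu et al.\ perturbs $d$ parameters inside a random subspace of dimension $q$, which it keeps for $F$ steps. Its main theorem says that, on a smooth non-convex objective, the average squared gradient norm falls below $\epsilon$ within $\mathcal O(d/\epsilon)$ steps. The difficulty is that the iterates depend on the subspace while it is in use. We give a short, self-contained proof in which a single sum controls both the descent and the distance travelled since the subspace was drawn. The proof needs neither Gaussian smoothing nor Gram--Schmidt calculations. It covers every iterate, the central difference used by the algorithm, and any number of layers. It also determines the hidden constant: for layers of equal size, the worst-case number of steps at the best constant learning rate is of order $d(1+F/q)/\epsilon$.
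\end{abstract}

\section{Introduction}

Backpropagation accounts for much of the memory needed to fine-tune a large language model (LLM). MeZO~\cite{mezo} avoids it by estimating a directional derivative from two forward passes. SubZero, introduced by Yu et al.~\cite{subzero}, restricts the direction to a random low-rank subspace in each layer. To save computation, it redraws the subspaces only once in each \emph{period} of $F$ steps.

The main guarantee for SubZero is Theorem~3 of~\cite{subzero}, an $\mathcal O(d/\epsilon)$ bound for smooth non-convex objectives. Its proof restricts the objective to a subspace, smooths the restriction, and imports two estimates of Nesterov and Spokoiny~\cite{ns}. Four further lemmas compute the mean of the random projector through the Gram--Schmidt process.

That argument also leaves three points open. It is written for one layer. It analyzes a forward difference, whereas the algorithm uses a central one. Most importantly, it keeps only the first gradient of each period, and then states the resulting bound for the average over all iterates. The other $F-1$ gradients depend on the current subspace, so the mean of the projector does not directly control them.

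\medskip\noindent\textbf{Contributions.}
Firstly, we prove the full theorem from two elementary lemmas and a three-step argument. The only outside facts used are Taylor's inequality, chi-square moments, and the orthogonality of martingale differences.

Secondly, we obtain one explicit bound that holds for every $F$, all layer shapes, and a range of learning rates that includes the one in~\cite{subzero}. It also permits a larger perturbation scale.

Finally, we show with a quadratic example that our step count is optimal up to an absolute constant, among constant learning rates. In particular, its dependence on $F$ and on the layer shapes cannot be removed.

\section{Related Work}

\noindent\textbf{Zeroth-Order Analysis.}
The standard analysis of Gaussian two-point methods passes through a smoothed objective~\cite{ns}. Writing the difference quotient as a directional derivative plus a remainder is also well established~\cite{duchi,ma}, and Lemma~\ref{lem:step} is an instance of that approach. Our lower bound uses the familiar fact that stability on a quadratic caps the learning rate. A recent use of this fact for ZO-SGD is~\cite{batch}.

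\medskip\noindent\textbf{Random Subspace Methods.}
When a new subspace is drawn at every step, convergence follows from the descent inequality and the mean of the projector, as in Kozak et al.~\cite{kozak}. Apart from~\cite{subzero}, the closest result is that of Chen et al.~\cite{lozo} for LOZO, which uses a different low-rank estimator with lazy sampling. Their theorem allows minibatch noise, bounds the gradients at the starts of periods, and contains a term of order $dF/T$ after $T$ steps. Park et al.~\cite{park} treat general subspace perturbations under bounded gradients and a local Hessian condition. Tong and Chen~\cite{adasub} analyze learned subspaces through the restricted objective and a coverage parameter. SubZero+~\cite{plus} proves single-step identities and refers to~\cite{subzero,lozo} for convergence. We know of no proof of the SubZero theorem other than the original.

\medskip\noindent\textbf{Drift Within a Period.}
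Bounding the distance from the last synchronization point, with the mean and the noise treated separately, is a standard device for local SGD~\cite{stich,scaffold}. He et al.~\cite{golore} use smoothness to compare gradients within a period for first-order methods with periodically redrawn projections. We borrow both ideas. Our contribution is the short argument that combines them for SubZero, together with the sharp rate it gives.

\section{Preliminaries}

\noindent\textbf{Notations.}
Norms are Euclidean for vectors and spectral for matrices. The model has $l$ layers of sizes $m_i\times n_i$, and the rank $r$ satisfies $1\le r\le\min_i\min\{m_i,n_i\}$. Put
\[
d=\sum_{i=1}^l m_in_i,\qquad q=lr^2,\qquad \kappa=\max_i\frac{m_in_i}{r^2},\qquad \bar d=\kappa q,\qquad N=q+F+1 .
\]
Then $\kappa\ge1$ and $d\le\bar d\le ld$. If there is one layer, or all layers have the same size, then $\bar d=d$. As in~\cite{subzero}, $\varepsilon$ is the perturbation scale and $\epsilon$ is the target accuracy.

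Throughout, $f:\R^d\to\R$ has an $L$-Lipschitz gradient and is bounded below by $f^*$. It need not be convex. The starting point $x_0$ is fixed, and $\Delta=f(x_0)-f^*$. Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac L2\|u\|^2 .
\end{equation}

\noindent\textbf{The SubZero Iteration.}
Let $U_i$ and $V_i$ be the orthonormal QR factors of independent standard Gaussian matrices of sizes $m_i\times r$ and $n_i\times r$. SubZero perturbs layer $i$ by $U_iZ_iV_i^\T$, where $Z_i$ is an $r\times r$ standard Gaussian matrix. Since ${\rm vec}(UZV^\T)=(V\otimes U)\,{\rm vec}(Z)$, the whole perturbation is $Pz$, with
\[
P={\rm bdiag}(V_1\otimes U_1,\dots,V_l\otimes U_l),\qquad P^\T P=I_q,\qquad z\sim\mathcal N(0,I_q).
\]
With a constant learning rate $\eta$, Algorithm~3 of~\cite{subzero} applied to $f$ is
\begin{equation}\label{eq:alg}
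x_{k+1}=x_k-\eta\rho_kP_kz_k,\qquad
\rho_k=\frac{f(x_k+\varepsilon P_kz_k)-f(x_k-\varepsilon P_kz_k)}{2\varepsilon}.
\end{equation}
Each $z_k$ is drawn afresh. The matrix $P_k$ is drawn afresh when $F$ divides $k$, and equals $P_{k-1}$ otherwise. We write $\bar k=F\lfloor k/F\rfloor$ for the start of the current period. Thus $P_k=P_{\bar k}$ is independent of $x_{\bar k}$.

\medskip\noindent\textbf{The Theorem of Yu et al.}
Define
\[
A_T=\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(x_k)\|^2 .
\]
Theorem~3 of~\cite{subzero} asserts that, for fixed $F$ and $T$ a multiple of $F$,
\begin{equation}\label{eq:claim}
A_T\le\epsilon\quad\text{with}\quad T=\mathcal O\Big(\frac d\epsilon\Big),\qquad\text{provided that}\quad
\varepsilon\le\mathcal O\Big(\frac{\epsilon^{1/2}}{q^{3/2}d^{1/2}L^{3/2}}\Big).
\end{equation}
The statement does not specify the learning rate. Its proof takes $\eta=1/(4(q+4)L)$.

\section{Methodology}

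The proof is organized around the quantity
\begin{equation}\label{eq:s}
s_k^2=\|P_k^\T\nabla f(x_k)\|^2+\delta^2,\qquad \delta=\tfrac12L\varepsilon(q+2),
\end{equation}
in which $\delta$ accounts for the finite-difference error.

\medskip\noindent\textbf{Descent.}
Each step lowers $f$ in expectation by at least $\eta s_k^2/4-\eta\delta^2$. This holds conditionally on the subspace, however old it is. Telescoping therefore bounds $\sum_k\E s_k^2$.

\medskip\noindent\textbf{Drift.}
The size of step $k$ is also controlled by $s_k$. So the same sum bounds the distances $\|x_k-x_{\bar k}\|$, and no recursion has to be solved.

\medskip\noindent\textbf{Transfer.}
To compare $\nabla f(x_k)$ with its projection, we move back to $x_{\bar k}$, project there using independence, and move forward again. Each of the two moves costs at most $L\|x_k-x_{\bar k}\|$.

\section{Theoretical Analysis}

We begin with the bound from which~\eqref{eq:claim} follows.

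\begin{theorem}\label{thm:main}
Let $T,F\ge1$ be integers, $\varepsilon>0$, and $0<\eta\le1/(4(q+2)L)$. The iteration~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
A_T\le\kappa\,(1+4L\eta N)^2\Big(\frac{4\Delta}{\eta T}+L^2\varepsilon^2(q+2)^2\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Two choices of the learning rate are of interest: one adapted to $F$, and the one used in~\cite{subzero}.

\begin{corollary}\label{cor:rate}
Let $\gamma=2+F/q$. Then $A_T\le\epsilon$ in each of the following cases.
\begin{align*}
\textbf{a)}\quad&\eta=\frac1{4NL},&&T\ge\frac{128\,\kappa NL\Delta}{\epsilon},&&\varepsilon\le\frac{\sqrt\epsilon}{9L\sqrt{\bar dq}};\\
\textbf{b)}\quad&\eta=\frac1{4(q+4)L},&&T\ge\frac{160\,\gamma^2\bar dL\Delta}{\epsilon},&&\varepsilon\le\frac{\sqrt\epsilon}{5\gamma L\sqrt{\bar dq}}.
\end{align*}
\end{corollary}

Either case gives~\eqref{eq:claim}. For the step count, $\kappa N\le\gamma\bar d$ and $\bar d\le ld$. Hence $T=\mathcal O(d/\epsilon)$ for fixed $F$ and $l$, and we may round $T$ up to a multiple of $F$. For layers of equal size and $F\le q$, the count is $\mathcal O(dL\Delta/\epsilon)$ with an absolute constant.

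For the perturbation scale, $\bar dq\le q^2d$ because $l\le q$. So the condition in (a) holds whenever
\[
\varepsilon\le c\,\frac{\epsilon^{1/2}}{q^{3/2}d^{1/2}L^{3/2}},\qquad c=\frac{\sqrt{qL}}9 ,
\]
and the same is true in (b) with $5\gamma$ in place of $9$. This is the condition in~\eqref{eq:claim}, with a factor of at least $\sqrt q$ to spare. In (a) one can take $c=1/9$ as soon as $qL\ge1$. For smaller $L$ our constant depends on $L$. The same applies to the bound derived in~\cite{subzero}, which contains a term of order $\varepsilon^2qdL^2$.

Next we show that the dependence on $F$ and on the layer shapes belongs to the algorithm itself.

\begin{theorem}\label{thm:lower}
Suppose $\kappa\ge2$. Let $f(x)=\frac L2\|x\|^2$ and $f^*=0$, and let $x_0\ne0$ be supported on a largest layer. For every $\eta>0$, $\varepsilon>0$ and $T\ge1$,
\[
A_T\ge\frac{L\Delta}{48}\min\Big\{1,\frac{\kappa N}T\Big\}.
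\]
\end{theorem}

This is also proved in Appendix~\ref{app:proofs}. For $\epsilon<L\Delta/48$, it shows that $T\ge\kappa NL\Delta/(48\epsilon)$ steps are necessary, which matches Corollary~\ref{cor:rate}(a). The optimal order is therefore $\bar d(1+F/q)L\Delta/\epsilon$.

It follows that the constant in~\eqref{eq:claim} must depend on $F$ once $F\gg q$. In particular, the $F$-free inequality that ends the proof in~\cite{subzero} cannot hold for all $F$. The constant must also depend on $l$ for unequal layers, since $\bar d/d$ approaches $l$ when one layer dominates. Appendix~\ref{app:add} shows that a layer-wise rescaling described in~\cite{subzero} removes the dependence on $l$.

\section{Conclusion}

The convergence of SubZero follows from one descent inequality, one drift estimate, and the triangle inequality. The resulting bound covers all iterates and is sharp. In the worst case, keeping a $q$-dimensional subspace for up to $q$ steps costs only a constant factor, and beyond that the cost grows linearly in $F$.

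\medskip\noindent\textbf{Limitation.}
Like the original theorem, our results concern exact evaluations of a single objective and do not model minibatch noise. The lower bound covers constant learning rates and the averaged criterion $A_T$. These worst-case results do not address the empirical advantage of SubZero on LLMs.

\appendix
\section{Appendix}

\subsection{Additional Results}\label{app:add}

Neither result in this subsection is needed for Theorem~\ref{thm:main}.

\medskip\noindent\textbf{The Gradient Estimator.}
Fix $x$ and $P$. Let $\rho$ be the difference quotient in~\eqref{eq:alg}, and put $\hat g=\rho Pz$ and $b=P^\T\nabla f(x)$. Our calculations also recover Theorems~1(b) and~2 of~\cite{subzero}. The first improves from $(q+4)^2$ to $(q+2)^{3/2}$.

\begin{proposition}\label{prop:est}
\textbf{a)} For any $f$ with an $L_2$-Lipschitz Hessian, $\|\E\hat g-Pb\|\le\frac16L_2\varepsilon^2(q+2)^{3/2}$.

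\noindent\textbf{b)} If $f$ is quadratic, then $\E\hat g=Pb$ and $\E\|\hat g\|^2=(q+2)\|b\|^2$. If also $b\ne0$, then
\[
\E\frac{\langle\nabla f(x),\hat g\rangle^2}{\|b\|^2\|\hat g\|^2}=\frac1q .
\]
\end{proposition}

\noindent\textbf{Norm Alignment.}
The implementation notes of~\cite{subzero} multiply $Z_i$ by $\mu_i=\sqrt{m_in_i}/r$. For this variant, $d$ replaces $\bar d$ whatever the layer shapes.

\begin{proposition}\label{prop:align}
With norm alignment and $\eta=1/(4L(d+\kappa(F+1)))$,
\[
A_T\le\frac{64\,(d+\kappa(F+1))L\Delta}T+4L^2\varepsilon^2(d+2\kappa)^2,\qquad\text{where }\kappa\le d/r^2 .
\]
\end{proposition}

\subsection{Proofs}\label{app:proofs}

For $z\sim\mathcal N(0,I_q)$ and $b\in\R^q$, we use
\begin{equation}\label{eq:mom}
\E\|z\|^4=q(q+2),\qquad \E\|z\|^6=q(q+2)(q+4),\qquad \E\big[\langle b,z\rangle^2\|z\|^2\big]=(q+2)\|b\|^2 .
\end{equation}
The first two are chi-square moments. For the third, rotate $b$ onto a coordinate axis, so that the factor becomes $3+(q-1)$.

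The first lemma describes a freshly drawn subspace.

\begin{lemma}\label{lem:proj}
The matrix $\E[PP^\T]$ acts on layer $i$ as multiplication by $r^2/(m_in_i)$. Hence $\E\|v\|^2\le\kappa\,\E\|P^\T v\|^2$ for every random vector $v$ independent of $P$.
\end{lemma}

\begin{proof}
The matrix $U_iU_i^\T$ is the orthogonal projector onto the column space of a Gaussian matrix, and the law of that space is invariant under orthogonal maps. So $\E[U_iU_i^\T]$ is a multiple of the identity. Its trace is $r$, so the multiple is $r/m_i$. Likewise $\E[V_iV_i^\T]=(r/n_i)I$. The $i$-th block of $PP^\T$ is $V_iV_i^\T\otimes U_iU_i^\T$, and its two factors are independent.
\end{proof}

The second lemma describes one step in any subspace.

\begin{lemma}\label{lem:step}
Fix $x$, and fix $P$ with $P^\T P=I_q$. Let $\rho$ be the difference quotient in~\eqref{eq:alg}, and put $b=P^\T\nabla f(x)$ and $s^2=\|b\|^2+\delta^2$. Then
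\begin{equation}\label{eq:size}
\|\E[\rho z]\|^2\le2s^2,\qquad \E\|\rho z\|^2\le2(q+2)s^2 .
\end{equation}
If $0<\eta\le1/(4(q+2)L)$, then also
\begin{equation}\label{eq:desc}
\E f(x-\eta\rho Pz)\le f(x)-\tfrac14\eta s^2+\eta\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=a+e$ with $a=\langle b,z\rangle$. Applying~\eqref{eq:taylor} with $u=\pm\varepsilon Pz$ gives $|e|\le\frac12L\varepsilon\|z\|^2$. By~\eqref{eq:mom} and $q(q+4)\le(q+2)^2$,
\[
\E a^2=\|b\|^2,\quad \E e^2\le\delta^2,\qquad
\E\|az\|^2=(q+2)\|b\|^2,\quad \E\|ez\|^2\le(q+2)\delta^2 .
\]
Since $\rho^2\le2a^2+2e^2$, we obtain $\E\rho^2\le2s^2$ and the second bound in~\eqref{eq:size}. The first bound follows because $(\E[\rho\langle z,w\rangle])^2\le\E\rho^2$ for every unit vector $w$, by Cauchy--Schwarz.

Next, $\rho a=\frac12(\rho^2+a^2-e^2)\ge\frac12(a^2-e^2)$, so $\E[\rho a]\ge\frac12s^2-\delta^2$. By~\eqref{eq:taylor} and~\eqref{eq:size},
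\[
\E f(x-\eta\rho Pz)-f(x)\le-\eta\,\E[\rho a]+\tfrac12L\eta^2\,\E\|\rho z\|^2
\le-\tfrac12\eta s^2+\eta\delta^2+L\eta^2(q+2)s^2 .
\]
The last term is at most $\eta s^2/4$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal F_k$ be generated by $P_0,\dots,P_k$ and $z_0,\dots,z_{k-1}$. It determines $x_k$ and $P_k$ and is independent of $z_k$, so Lemma~\ref{lem:step} applies conditionally on $\mathcal F_k$. Since $\nabla f$ grows at most linearly, \eqref{eq:size} and induction show that every $x_k$ is square integrable. All expectations below are therefore finite. For a random sequence $(v_k)$, define the $L^2$ norm
\[
\avg{v_k}=\Big(\frac1T\sum_{k<T}\E\|v_k\|^2\Big)^{1/2},
\]
and set $S=\avg{s_k}$ and $D=\avg{x_k-x_{\bar k}}$, with $s_k$ as in~\eqref{eq:s}.

\smallskip\emph{Descent.} Summing~\eqref{eq:desc} over $k<T$ and using $f\ge f^*$ gives
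\begin{equation}\label{eq:S}
S^2\le\frac{4\Delta}{\eta T}+4\delta^2 .
\end{equation}

\emph{Drift.} Write $\rho_iz_i=h_i+\xi_i$ with $h_i=\E[\rho_iz_i\mid\mathcal F_i]$. The $\xi_i$ are martingale differences, hence orthogonal in $L^2$, and $\E\|\xi_i\|^2\le\E\|\rho_iz_i\|^2$. We have $x_k-x_{\bar k}=-\eta P_k\sum_{\bar k\le i<k}(h_i+\xi_i)$, a sum of at most $F-1$ terms. So Cauchy--Schwarz and~\eqref{eq:size} give
\[
\E\|x_k-x_{\bar k}\|^2\le2\eta^2\sum_{\bar k\le i<k}\big((F-1)\,\E\|h_i\|^2+\E\|\xi_i\|^2\big)
\le4\eta^2N\sum_{\bar k\le i<k}\E s_i^2 .
\]
Each index $i$ occurs for fewer than $F\le N$ values of $k$. Averaging over $k<T$ yields
\begin{equation}\label{eq:D}
D\le2\eta NS .
\end{equation}

\emph{Transfer.} Use the Lipschitz bound, then Lemma~\ref{lem:proj} with $P_k$ independent of $x_{\bar k}$, and then the Lipschitz bound again with $\|P_k^\T\|=1$:
\[
\avg{\nabla f(x_k)}\le\avg{\nabla f(x_{\bar k})}+LD
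\le\sqrt\kappa\,\avg{P_k^\T\nabla f(x_{\bar k})}+LD
\le\sqrt\kappa\,(S+LD)+LD .
\]
By~\eqref{eq:D} and $\kappa\ge1$, the right side is at most $\sqrt\kappa\,(1+4L\eta N)S$. Squaring and inserting~\eqref{eq:S} gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Both learning rates are admissible, since $N\ge q+2$. The factor $1+4L\eta N$ equals $2$ in (a) and is at most $\gamma$ in (b). Using $q+2\le3q$ and $q+4\le5q$, the bound~\eqref{eq:main} gives, respectively,
\[
A_T\le\frac{64\,\kappa NL\Delta}T+36\,\bar dqL^2\varepsilon^2
\qquad\text{and}\qquad
A_T\le\gamma^2\Big(\frac{80\,\bar dL\Delta}T+9\,\bar dqL^2\varepsilon^2\Big).
\]
Under the stated conditions, each of the two terms contributes at most $\epsilon/2$.
\end{proof}

This completes the proof of~\eqref{eq:claim}. We turn to the lower bound and the additional results.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
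Put $\theta=\eta L$. The central difference is exact for a quadratic, so $x_{k+1}=x_k-\theta\langle x_k,P_kz_k\rangle P_kz_k$. By~\eqref{eq:mom},
\[
\E\big[\|x_{k+1}\|^2\mid\mathcal F_k\big]=\|x_k\|^2-\theta\big(2-\theta(q+2)\big)\|P_k^\T x_k\|^2 .
\]
If $\theta\ge2/(q+2)$, then $\E\|x_k\|^2$ never decreases, and $A_T\ge L^2\|x_0\|^2=2L\Delta$.

Now let $\theta<2/(q+2)$, so that $\theta<1$. Fix a period $j$ and let $\Pi=P_{jF}P_{jF}^\T$, an orthogonal projector. For $0\le t\le F$,
\[
\E[x_{jF+t}\mid\mathcal F_{jF}]=(I-\theta\Pi)^tx_{jF}=(I-c_t\Pi)\,x_{jF},\qquad c_t=1-(1-\theta)^t .
\]
The projector $\Pi$ is independent of $x_{jF}$. By Lemma~\ref{lem:proj}, its mean acts as $1/\kappa$ on the layer supporting $x_0$. Induction on $j$ gives
\[
\E x_{jF+t}=(1-c_t/\kappa)(1-c_F/\kappa)^j\,x_0 .
\]
The first factor is at least $1/2$, because $c_t\le1$ and $\kappa\ge2$. For the second, note that
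\[
c_F\le\min\Big\{1,\frac{2F}{q+2}\Big\}\le\frac{3F}{q+2+F}\le\frac{3F}N .
\]
By Bernoulli's inequality, the second factor is thus at least $1/2$ whenever $k=jF+t\le\kappa N/6$. For all such $k$,
\[
\E\|\nabla f(x_k)\|^2\ge L^2\|\E x_k\|^2\ge L^2\|x_0\|^2/16=L\Delta/8 .
\]
At least $\min\{T,\kappa N/6\}$ of the indices $0\le k<T$ qualify, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Write $\rho=a+e$ as in Lemma~\ref{lem:step}. Then $\E\hat g-Pb=P\,\E[ez]$, and the Cauchy--Schwarz argument used there bounds its norm by $(\E e^2)^{1/2}$.

In (a), expand $f(x\pm\varepsilon Pz)$ to second order. The quadratic terms cancel and leave $|e|\le\frac16L_2\varepsilon^2\|z\|^3$. Now use $\E\|z\|^6\le(q+2)^3$.

In (b) we have $e=0$, so the first two identities follow from $\E[az]=b$ and~\eqref{eq:mom}. The ratio equals $\langle b,z\rangle^2/(\|b\|^2\|z\|^2)$, whose mean is $1/q$ by rotational symmetry.
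\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Let $B={\rm bdiag}(\mu_1I_{r^2},\dots,\mu_lI_{r^2})/\sqrt\kappa$ and $Q=PB$. The aligned iteration is~\eqref{eq:alg} with $(P,\eta,\varepsilon)$ replaced by $(Q,\kappa\eta,\sqrt\kappa\,\varepsilon)$. We have $\|Q\|\le1$, and $\E[QQ^\T]=I/\kappa$ by the block calculation in Lemma~\ref{lem:proj}.

The matrix $M=B^2$ is diagonal with entries in $[0,1]$ and has trace $q'=d/\kappa$. The standard moment formulas for Gaussian quadratic forms give
\begin{align*}
\E\|Bz\|^4&=(\tr M)^2+2\tr M^2\le q'(q'+2),\\
\E\|Bz\|^6&=(\tr M)^3+6\tr M\,\tr M^2+8\tr M^3\le q'(q'+2)(q'+4),\\
\E\big[\langle b,z\rangle^2\|Bz\|^2\big]&=\|b\|^2\tr M+2b^\T Mb\le(q'+2)\|b\|^2 .
\end{align*}
These take the place of~\eqref{eq:mom}. Also $\|Qz\|=\|Bz\|$ and $\|\E[\rho Bz]\|\le\|\E[\rho z]\|$. Hence the proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:main} apply with $b=Q^\T\nabla f(x)$, with $\rho Bz$ in place of $\rho z$, and with $q'$ in place of $q$. The chosen rate satisfies $\kappa\eta=1/(4L(q'+F+1))$. Substituting it and the scale $\sqrt\kappa\,\varepsilon$ into~\eqref{eq:main} gives the stated bound.
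\end{proof}

\end{document}
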